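\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\title{Dielectric Field Matching: a Fixed Medium to Approximate Any Continuous Coupling Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Electrostatic field matching carries one distribution to another along the field lines of a capacitor. The field is linear in the two distributions, so it can be learned from unpaired samples, but the resulting coupling cannot be prescribed. We show that it can be prescribed, to any accuracy, by filling the capacitor with a smooth isotropic dielectric that does not depend on the data. Consider a rule that assigns a coupling to every pair of distributions on a cube of dimension $D\ge2$. We prove that field lines of dielectrics approximate the rule uniformly over all pairs if and only if the rule is weakly continuous. In particular, for each continuous cost and each $\delta>0$, one dielectric solves all optimal transport problems on the cube within $\delta$, with exact marginals. For the quadratic cost, $\delta=0$ is impossible. These statements concern an insulated capacitor. For smooth densities, the approximation persists when the capacitor is placed in vacuum and only forward-oriented lines are used. The results are existence theorems about exact fields and give no bound on the contrast or fineness of the medium.
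\end{abstract}

\section{Introduction}

Unpaired data translation has two goals. The outputs should follow the target distribution, and each output should be suitably related to its input. The second goal concerns the \textbf{coupling} of the source $\PP$ and the target $\QQ$. It is often formalized as optimal transport (OT).

\textbf{Flow Matching} \cite{lipman,liu} learns a transport by one regression on independent samples. To bring its coupling closer to OT, one usually solves transport problems on minibatches \cite{pooladian,boite} or retrains on simulated pairs \cite{liu}. Both add a computation that is nonlinear in the data.

\textbf{Electrostatic Field Matching} (EFM) of Kolesov, Manukhov, Palyulin and Korotin \cite{efm}, which builds on Poisson flows \cite{pfgm}, treats $\PP$ and $\QQ$ as opposite charges on two plates. Samples travel along the field lines. The field is a term linear in $\PP$ plus a term linear in $\QQ$, so pairing the training samples has no effect on it \cite{ifm}.

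This suggests that electrostatic transfer is tied to a narrow family of couplings. An optimal plan depends on $\PP$ and $\QQ$ jointly and nonlinearly, and a capacitor is a linear passive device. We show that the suggestion is false once the space between the plates may contain matter.

\textbf{Contributions.} We study \emph{Dielectric Field Matching} (DFM), in which the capacitor is filled with a scalar permittivity chosen before the data are seen. For distributions on $[0,1]^D$, $D\ge2$, and any distance between the plates, we prove the following.
\begin{enumerate}
\item The coupling rules that insulated capacitors approximate uniformly are exactly the continuous ones (Theorem~\ref{thm:main}).
\item For a given continuous cost and $\delta>0$, a single dielectric is $\delta$-optimal for all pairs $(\PP,\QQ)$. No dielectric is exactly optimal for all pairs under the quadratic cost (Corollary~\ref{cor:ot}).
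\item For smooth densities, the approximation survives in vacuum with the sampler that ignores backward-oriented lines and stops at the second plate (Theorem~\ref{thm:vac}).
\end{enumerate}

\section{Background and Related Works}

\subsection{Basic physics}

\textbf{The field in a dielectric.} In a medium of permittivity $\eps>0$, a charge distribution $\varrho$ creates a potential $\varphi$ and a displacement field $\J$ with
\[
\J=-\eps\nabla\varphi,\qquad \operatorname{div}\J=\varrho .
\]
Since $\eps$ is scalar, $\J$ and the electric field $-\nabla\varphi$ have the same lines. The same equations describe a steady current in a medium of conductivity $\eps$, and we borrow circuit terminology.

\textbf{The superposition principle.} For fixed $\eps$, the map $\varrho\mapsto\J$ is linear.

\textbf{The stream function.} A planar divergence-free field on a rectangle has the form $(-\partial_z\psi,\partial_x\psi)$. The value of $\psi$ at a point is the flux passing to its left. It is constant along field lines.

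\subsection{Field matching and related constructions}

\textbf{Field matching.} EFM \cite{efm} uses $\eps\equiv1$ in $\R^{D+1}$, and its theorem concerns the output marginal. Interaction Field Matching \cite{ifm} admits non-electrostatic pair fields, which can be steered by a transport plan supplied during training. Shlenskii et al.\ \cite{duality} identify forward-only field matching with flow matching and show that general field matching is more expressive, since it can reverse orientation. These works do not characterize the attainable coupling rules.

\textbf{Media adapted to the data.} For one given pair $(\PP,\QQ)$ and the cost $|x-y|$, the transport density is a degenerate conductivity whose current runs along optimal rays \cite{eg,bb}. Beckmann Transport Models \cite{btm} use weighted currents of this type for generation. These are the closest links between media and OT that we know. There, optimality requires a medium that depends on the pair. Our medium must serve all pairs at once.

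\textbf{Computation by fields.} Resistor networks with diodes and amplifiers are universal approximators \cite{scellier}. Our medium has no nonlinear or active element. Streamlines of a fixed fluid flow can simulate a Turing machine whose input is the starting point \cite{cardona}. Here the input is the charge and the starting point is random.

\textbf{Borrowed ideas.} Obtaining nonlinear dependence on a parameter from linear dependence is the idea of ensemble control \cite{lk,abs}. Evaluating polynomials with registers of unknown content comes from catalytic computation \cite{bc,catalytic,cm}. Magnifying a small rotation by conjugation is in the spirit of \cite{ak}. We also use high-contrast network limits \cite{bp} and the representation of a field by random curves \cite{smirnov}. We prove the versions that we need.

\section{Dielectric Field Matching (DFM)}

We describe the mechanism in \S\ref{sec:int}, state the theorems in \S\ref{sec:formal}, and discuss learning and sampling in \S\ref{sec:alg}.

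\subsection{Intuitive explanation of the method}\label{sec:int}

Regions of high permittivity act as wires. The medium collects the flux leaving $m$ small patches of the left plate, in amounts $p_1,\dots,p_m$, and lays almost all of it side by side in one flat stream. A field line then has a position $u\in[0,1]$ across the stream, which records the patch it came from. At the far end the stream is cut into parts $q_1,\dots,q_m$ and delivered to the right plate. The coupling is decided by what happens to $u$ on the way.

Two operations are available. The first splits the stream into thin wires and permutes them. This ignores the data, and it needs $D+1\ge3$ so that wires can pass each other. The second feeds a small side current $\kappa p_i$ in at the left edge of the stream, which shifts every line by $\kappa p_i$. Drawing off a current $\kappa q_j$ shifts the lines back.

These shifts are tiny and linear in the data. However, a tiny shift changes the late digits of $u$ substantially, and a permutation can bring these digits to the front. Groups of digits thus behave as registers to which $p_i$ and $q_j$ can be added. Their initial content is random, but it cancels in finite differences. In this way a field line can evaluate any polynomial in $(p,q)$ and choose its destination accordingly.

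\subsection{Formal theoretical justification}\label{sec:formal}

Fix $D\ge2$ and $L>0$. Let $\X=[0,1]^D$, and let $\mathcal P$ be the set of all Borel probability measures on $\X$, with the weak topology. A \emph{smooth pair} consists of two $C^\infty$ densities on $\R^D$ supported in $\X$. Smooth pairs are dense in the compact space $\mathcal P^2$.

The \textbf{capacitor} is the box $\CC=\Omega\times(0,L)$ with $\Omega=(-1,2)^D$. Its points are written $(x,z)$. Its faces $z=0$ and $z=L$ are the plates, and the other faces are the side walls. A \textbf{dielectric} is a positive function $\eps\in C^\infty(\overline\CC)$ that equals $1$ near the plates and depends only on $z$ near the side walls.

We put the charge $\PP$ on the plate $z=0$ and $-\QQ$ on the plate $z=L$. The capacitor is \emph{insulated}, meaning that no flux leaves the box. Thus $\J=-\eps\nabla\varphi$ satisfies
\begin{equation}\label{eq:weak}
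\int_\CC \J\cdot\nabla v=\int v(x,L)\,d\QQ(x)-\int v(x,0)\,d\PP(x),\qquad v\in C^\infty(\overline\CC).
\end{equation}
Appendix~\ref{app:lines} constructs this field. For a smooth pair, follow the line from $(x,0)$ until it reaches $z=L$, and call the endpoint $(T_\eps(x),L)$.

\begin{definition}
A \emph{coupling rule} is a map $\Pi$ assigning to each $(\PP,\QQ)\in\mathcal P^2$ a probability measure on $\X^2$ with marginals $\PP$ and $\QQ$. It is \emph{continuous} if it is continuous for weak convergence.
\end{definition}

\begin{proposition}\label{prop:rule}
Let $\eps$ be a dielectric. For every smooth pair, $T_\eps$ is defined $\PP$-almost everywhere and carries $\PP$ to $\QQ$. The assignment $(\PP,\QQ)\mapsto(\mathrm{id},T_\eps)_\#\PP$ extends uniquely to a continuous coupling rule $\pi_\eps$.
\end{proposition}

For singular data, such as empirical measures, $\pi_\eps(\PP,\QQ)$ is the law of the endpoints of a field line drawn according to flux. The proof is in Appendix~\ref{app:lines}. Our main result says that continuity is the only constraint, up to approximation. We write $W_1$ for the $1$-Wasserstein distance.

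\begin{theorem}[\textbf{Dielectric Field Matching}]\label{thm:main}
Let $D\ge2$ and $L>0$. A coupling rule $\Pi$ is continuous if and only if for every $\delta>0$ there is a dielectric $\eps$ such that
\[
W_1\big(\pi_\eps(\PP,\QQ),\,\Pi(\PP,\QQ)\big)\le\delta\qquad\text{for all }\PP,\QQ\in\mathcal P .
\]
\end{theorem}

The dielectric depends only on $\Pi,\delta,D$ and $L$. The marginals of $\pi_\eps(\PP,\QQ)$ are exactly $\PP$ and $\QQ$. The proof is in Appendix~\ref{app:main}.

\subsection{Learning and inference}\label{sec:alg}

\textbf{Training.} Let $\J^{x,y}$ be the field of the pair $(\delta_x,\delta_y)$. Put $\mathbf K_+^x=\J^{x,0}$ and $\mathbf K_-^y=\J^{0,y}-\J^{0,0}$. By superposition,
\[
\J=\EE_{x\sim\PP}\,\mathbf K_+^x+\EE_{y\sim\QQ}\,\mathbf K_-^y .
\]
The regression target $\J/|\J|$ can therefore be estimated from unpaired samples, as in EFM. The only change is that two other data-independent kernels replace the Coulomb kernel.

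\textbf{Inference.} EFM works in all of $\R^{D+1}$, and its implementation keeps only forward-oriented lines. To recover this setting, take the permittivity $\eps/\tau$ in $\CC$ and $1$ outside, where $\tau>0$. The \emph{forward sampler} draws $x\sim\PP$. If $J_z(x,0^+)>0$, it follows the line by arc length until the line first reaches $\partial\CC$. If this happens on the plate $z=L$, it outputs the $x$-coordinate of that point. In every other case it \emph{fails} and outputs an arbitrary point of $\overline\Omega$.

\begin{theorem}[Capacitor in vacuum]\label{thm:vac}
Let $D\ge2$, let $\eps$ be a dielectric and let $\delta>0$. There is $\tau_0>0$ such that for all $\tau<\tau_0$ and all smooth pairs, the forward sampler fails with probability at most $\delta$, and its input--output law is within $\delta$ of $\pi_\eps(\PP,\QQ)$ in $W_1$.
\end{theorem}

The proof is in Appendix~\ref{app:vac}. Together, the two theorems approximate every continuous rule with a sampler that needs the field only in the bounded box $\CC$.

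\section{Illustrations}

\subsection{Optimal transport}

For a cost $c$, let $\mathrm{OT}_c(\PP,\QQ)$ be the minimum of $\int c\,d\pi$ over couplings $\pi$ of $\PP$ and $\QQ$.

\begin{corollary}\label{cor:ot}
Let $D\ge2$ and let $c$ be continuous on $\X^2$.
\begin{enumerate}
\item[(a)] There are dielectrics $\eps_k$ such that
$\int c\,d\pi_{\eps_k}(\PP,\QQ)\le \mathrm{OT}_c(\PP,\QQ)+1/k$ for all $\PP,\QQ\in\mathcal P$.
\item[(b)] The couplings $\pi_{\eps_k}(\PP,\QQ)$ converge to the optimal plan, uniformly on each compact family of pairs whose optimal plan is unique. For $c=|x-y|^2$ and every smooth pair, $T_{\eps_k}$ converges in $L^2(\PP)$ to the Brenier map.
\item[(c)] For $c=|x-y|^2$, every dielectric is strictly suboptimal on some smooth pair.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:ot}.

\subsection{Other couplings}

For a Lipschitz cost and a fixed regularization strength, the entropic optimal plan is a continuous rule \cite{en}. Hence one dielectric approximates the static Schr\"odinger bridge of every pair. Theorem~\ref{thm:main} also applies to the independent coupling $\PP\otimes\QQ$, and Corollary~\ref{cor:ot} applies to $c=-|x-y|^2$. So the laws of electrostatics alone do not imply that a translation preserves content. That depends on the medium.

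\section{Limitations}

\textbf{Size of the medium.} The construction uses a number of patches exponential in $D$, many more wires, and a high contrast. We prove no quantitative bounds and do not claim an efficient OT solver.

\textbf{Learning error.} The theorems concern exact fields. Our media magnify small displacements, so they may be sensitive to errors in a learned field. We report no experiments.

\textbf{Dimension one.} For $D=1$ the lines lie in a rectangle and cannot cross. Every dielectric then gives the monotone coupling of a smooth pair, so the assumption $D\ge2$ is necessary.

\appendix

\section{Properties of field lines in a dielectric}\label{app:lines}

Throughout the appendices, $n=D+1\ge3$.

\textbf{Construction of the field.} Let $\eps$ be measurable, bounded between positive constants, and equal to $1$ within distance $h<L/2$ of the plates. Let $\Phi$ be the fundamental solution of $-\Delta$ in $\R^n$. Choose $\chi\in C_c^\infty(\Omega;[0,1])$ equal to $1$ near $\X$, and an even $\zeta\in C_c^\infty(-h,h)$ equal to $1$ near $0$. Put
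\[
\varphi^s=2\chi(x)\big[\zeta(z)\,\Phi*(\PP\otimes\delta_0)-\zeta(z-L)\,\Phi*(\QQ\otimes\delta_L)\big].
\]
Off the plates, $\Delta\varphi^s$ agrees with a smooth compactly supported function $f$. Within distance $h$ of either plate, $f$ is even about that plate. Green's formula gives
\[
\int_\CC\nabla\varphi^s\cdot\nabla v=\int v(x,0)\,d\PP-\int v(x,L)\,d\QQ-\int_\CC fv .
\]
In particular $\int_\CC f=0$. Let $w\in H^1(\CC)$ solve
\begin{equation}\label{eq:w}
\int_\CC\eps\nabla w\cdot\nabla v=\int_\CC fv,\qquad v\in H^1(\CC).
\end{equation}
Then $\J=-\nabla\varphi^s-\eps\nabla w$ satisfies \eqref{eq:weak} and does not depend on the cutoffs.

For point charges, $f\in L^2$ and $\nabla\varphi^s\in L^1$ depend continuously on their positions. By integration, they depend continuously on $(\PP,\QQ)\in\mathcal P^2$. Hence so does $\J\in L^1(\CC)$, and the possible $f$ form a compact subset of $L^2$.

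Suppose now that $\eps$ is a dielectric. By even reflection and elliptic regularity, $w$ is smooth on $\overline\CC$ with zero normal derivative. So $\J$ is smooth on $\overline\Omega\times(0,L)$ and tangent to the side walls. For small $t$, the function $J_z(\cdot,t)$ equals $\chi$ times the Poisson integral of $\PP$, up to $O(t)$. The same holds for $\QQ$ at the other plate. Therefore
\begin{equation}\label{eq:one}
\int_\Omega|J_z(x,t)|\,dx\to1\qquad\text{as }t\downarrow0\text{ and as }t\uparrow L .
\end{equation}
For a smooth pair, $\J$ is smooth on $\overline\CC$, with $J_z(\cdot,0)=\PP$ and $J_z(\cdot,L)=\QQ$.

\begin{definition}[Line ensemble]
An \emph{ensemble} of a field $\J\in L^1(\CC;\R^n)$ is a random rectifiable curve $\gamma$ in $\overline\CC$ such that
\begin{enumerate}
\item[(i)] $\EE\int_\gamma g\,ds\le\int_\CC g\,|\J|$ for all Borel $g\ge0$;
\item[(ii)] almost surely, the unit tangent $\mathbf t$ of $\gamma$ equals $\J/|\J|$ at almost every point for arc length.
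\end{enumerate}
It is a \emph{$(\PP,\QQ)$-ensemble} if it runs from $(X,0)$ to $(Y,L)$ with $X\sim\PP$ and $Y\sim\QQ$. Its \emph{coupling} is the law of $(X,Y)$.
\end{definition}

By (i), the curve almost surely has zero length in $\{\J=0\}$ and in any given null set.

\begin{lemma}[Crossings]\label{lem:cross}
For almost every $t$, the expected counting measure of the visits of an ensemble to $\{z=t\}$ is at most $|J_z(x,t)|\,dx$.
\end{lemma}
\begin{proof}
For Borel $g\ge0$, the area formula and (i), (ii) give
\[
\int_0^L\EE\sum_{s:\,z(\gamma(s))=t}g(\gamma(s))\,dt=\EE\int_\gamma g\,|\mathbf t_z|\,ds\le\int_\CC g\,|J_z| .
\]
Now disintegrate in $t$.
\end{proof}

\begin{lemma}[Compactness]\label{lem:comp}
Let $\J_k\to\J$ in $L^1$, and let $\gamma_k$ be ensembles of $\J_k$, parametrized on $[0,1]$ with constant speed. A subsequence converges in law, for the uniform topology, to an ensemble of $\J$.
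\end{lemma}
\begin{proof}
The expected lengths are bounded. By Arzel\`a--Ascoli, the pairs (curve, length) are tight. By Skorokhod's theorem we may assume that they converge almost surely along a subsequence. Let $\gamma$ be the limit curve. Lower semicontinuity of weighted length and Fatou's lemma give (i) for continuous $g$, and hence for Borel $g$.

Let $\mathbf F$ be continuous with $|\mathbf F|\le1$. Line integrals of $\mathbf F$ converge along uniformly convergent curves of bounded length. So Fatou's lemma also gives
\[
\EE\int_\gamma(1-\mathbf F\cdot\mathbf t)\,ds\le\liminf_k\int_\CC(|\J_k|-\mathbf F\cdot\J_k)=\int_\CC(|\J|-\mathbf F\cdot\J).
\]
Let $\mathbf F\to\J/|\J|$ almost everywhere on $\{\J\neq0\}$. Dominated convergence, justified by (i), yields (ii).
\end{proof}

\begin{lemma}[Launching lines]\label{lem:launch}
Let $\J\in L^1(\CC)$ be divergence-free and smooth on $\Omega\times[0,L]$. Let $\mu$ be a probability density on $\X$ with $\mu\le(J_z(\cdot,0))_+$. The line that starts at $(x,0)$, $x\sim\mu$, almost surely reaches $\partial\CC$. Stopped there, it is an ensemble of $\J$. On the open plates, the law of its endpoint is at most the positive part of the outward flux.
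\end{lemma}
\begin{proof}
By Liouville's theorem, the map sending $(x,t)$ to the position at time $t$ has Jacobian $J_z(x,0)$. It is injective up to the exit time. Thus $\EE\int g(\gamma(t))\,dt\le\int_\CC g$ for $g\ge0$. Taking $g=1$ shows that the exit time is finite. Replacing $g$ by $g|\J|$ gives (i). So the line has finite length and ends on $\partial\CC$, and (ii) is clear.

Extend $\J$ smoothly across the open plates. Points of trajectories that meet a plate tangentially are critical values of the flow issued from that plate. By Sard's theorem they form a null set, so such arrivals have probability zero. On transversal arrivals, the endpoint map is injective and preserves flux.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rule}]
\emph{Existence.} For a smooth pair, apply Lemma~\ref{lem:launch} with $\mu=\PP$. The line cannot reach a side wall, since the field is smooth and tangent there. The law of its endpoint is therefore at most $\QQ\otimes\delta_L$, and hence equal to it. For a general pair, approximation and Lemma~\ref{lem:comp} give a $(\PP,\QQ)$-ensemble.

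\emph{Uniqueness.} Let $\gamma$ be any ensemble of $\J$. By (i), $\EE\int_\gamma ds/|\J|\le|\CC|$. Since $\J$ is locally Lipschitz in $0<z<L$, this integral diverges on a nonconstant curve that meets a zero of $\J$ there. So in $0<z<L$ the curve follows integral curves of $\J$ without branching.

Now let $\gamma$ be a $(\PP,\QQ)$-ensemble. It visits every level $z=t$. By Lemma~\ref{lem:cross} and \eqref{eq:one}, along suitable levels tending to either plate, the probability of a second visit tends to zero. Hence $\gamma$ never returns to $z=0$ and never leaves $z=L$. It has zero length within the plates. It is therefore one maximal integral curve, determined by any of its points with $0<z<L$.

The law of its first point on such a level is a probability measure dominated by $|J_z(x,t)|\,dx$, whose mass tends to $1$. Two such probability measures are at total variation distance $o(1)$. So all $(\PP,\QQ)$-ensembles have the same law up to parametrization. Call their coupling $\pi_\eps(\PP,\QQ)$.

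\emph{Continuity.} This follows from the $L^1$-continuity of $\J$, Lemma~\ref{lem:comp} and uniqueness. The extension is unique because smooth pairs are dense.
\end{proof}

\section{Proof of the Dielectric Field Matching theorem}\label{app:main}

We first show what shifts and permutations can compute. We then build a medium that performs these operations and follow its lines.

\subsection{Programs}

Let $\T=[0,1)$, with Lebesgue measure and addition modulo $1$, and let $R_tu=u+t$. A \emph{shuffle of order $N$} permutes the intervals $[a/N,(a+1)/N)$ by translations. Let $\Theta\subset[0,1]^d$, $d=2m$, be the set of pairs $\theta=(p,q)$ of probability vectors in $\R^m$. A \emph{program} of length $K$ and step $\kappa>0$ is a family of maps
\begin{equation}\label{eq:prog}
G_\theta=S_K\,R_{\kappa\ell_K(\theta)}\,S_{K-1}\cdots S_1\,R_{\kappa\ell_1(\theta)}\,S_0 .
\end{equation}
Here the $S_k$ are fixed shuffles, and each $\ell_k$ is a coordinate of $\theta$ or its negative.

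\begin{lemma}[Programs select permutations]\label{lem:prog}
Let $M\ge1$ and write $[u]=\lfloor Mu\rfloor$. Let $(O_\sigma)$ be an open cover of $\Theta$ indexed by the permutations $\sigma$ of $\{0,\dots,M-1\}$, and let $\delta>0$. There is a program with $K\kappa<\delta$ such that the following holds for every $\theta\in\Theta$. For uniform $u$, the law of $([u],[G_\theta u])$ is within total variation distance $\delta$ of a mixture of the laws of $([u],\sigma[u])$ over those $\sigma$ with $\theta\in O_\sigma$.
\end{lemma}

\begin{proof}
\emph{1. Reduction to polynomials.} List the permutations as $\sigma_1,\sigma_2,\dots$ and take a continuous partition of unity $(\chi_l)$ subordinate to the cover. For $r\in\T$ put
\[
b_l(r,\theta)=\mathbf 1\{\chi_1(\theta)+\dots+\chi_{l-1}(\theta)\le r<\chi_1(\theta)+\dots+\chi_l(\theta)\}.
\]
The map $\theta\mapsto b_l(\cdot,\theta)\in L^1(\T)$ is continuous. By the vector-valued Weierstrass theorem, there are polynomials $f_l(r,\theta)$ in $\theta$, with coefficients Borel in $r$, such that
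\[
\sum_l\int_\T|f_l(r,\theta)-b_l(r,\theta)|\,dr<\delta/3\qquad\text{for all }\theta\in\Theta.
\]
On $\{0,\dots,M-1\}\times\T$ define measure-preserving bijections
\[
F^l_t(a,s)=\big(\sigma_l^{\lfloor s+t\rfloor}(a),\ s+t\bmod1\big),\qquad t\in\R .
\]
They satisfy $F^l_tF^l_{t'}=F^l_{t+t'}$.

Let $a,s,r$ be independent and uniform. Apply $F^l_{f_l(r,\theta)}$ for $l=1,2,\dots$ in turn. Given $r$, the coordinate $s$ is uniform at every stage. So the exponent at stage $l$ differs from $b_l$ with probability at most $|f_l-b_l|$. Outside an event of probability $\delta/3$, the first coordinate therefore ends at $\sigma_l(a)$, where $l$ is the unique index with $b_l(r,\theta)=1$. This index is independent of $a$ and has law $(\chi_l(\theta))_l$.

\emph{2. Polynomials from translations.} If $h$ is a homogeneous polynomial of degree $j$, then $t\mapsto h(y+t\theta)$ has degree at most $j$, and its coefficient of $t^j$ is $h(\theta)$. Hence
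\[
\sum_{k=0}^j(-1)^{j-k}\binom jk h(y+k\theta)=j!\,h(\theta)\qquad\text{for all }y\in\R^d.
\]
Let $e\ge1$ bound the degrees of the $f_l$. Applying this identity to their homogeneous parts gives Borel functions $g_{l,k}$ with
\[
\sum_{k=0}^e g_{l,k}(r,y+k\theta)=f_l(r,\theta).
\]
Take $\Lambda>\max(e,3de/\delta)$. Consider the space
\[
\mathcal S=\{0,\dots,M-1\}\times\T\times\T\times[0,\Lambda)^d
\]
of points $(a,s,r,y)$, with the uniform probability. Let $H_{l,k}$ apply $F^l_{g_{l,k}(r,y)}$ to $(a,s)$ and keep $(r,y)$. This automorphism does not depend on $\theta$. Let $Z_\theta$ add $\theta$ to $y$ modulo $\Lambda$. The composition
\[
Z_\theta^{-e}\,H_{l,e}\,Z_\theta\cdots Z_\theta\, H_{l,1}\,Z_\theta\,H_{l,0}
\]
restores $y$. If $y\in[0,\Lambda-e)^d$, it acts on $(a,s)$ as $F^l_{f_l(r,\theta)}$. Let $\widetilde G_\theta$ be the product of these compositions over $l$. It agrees with the map of step 1 outside an event of probability $\delta/3$.

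\emph{3. Translations from small rotations.} We use three classical facts \cite{halmos}. Nonatomic standard probability spaces are isomorphic. Their automorphisms form a metrizable topological group for the weak topology, which on a compact metric model is the topology of convergence in measure. Shuffles are dense in the automorphism group of $\T$.

Write each $Z_\theta^{\pm1}$ as a product of $d$ maps $y_i\mapsto y_i\pm\theta_i$. Let $K$ be the total number of these factors in $\widetilde G_\theta$. Under a $\theta$-independent isomorphism $\mathcal S\cong\T^2$, such a factor becomes
\[
\rho_t(v,v')=(v+t,v'),\qquad t=\pm\theta_i/\Lambda .
\]
For an integer $\nu$, choose an isomorphism $h_\nu:\T\to\T^2$ that maps
\[
\Big[\frac k\nu+\frac j{\nu^2},\frac k\nu+\frac{j+1}{\nu^2}\Big)\quad\text{onto}\quad\Big[\frac j\nu,\frac{j+1}\nu\Big)\times\Big[\frac k\nu,\frac{k+1}\nu\Big),\qquad 0\le j,k<\nu.
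\]
On the torus, $h_\nu(u)$ is within $2/\nu$ of $(\nu u,u)$. So for $|t|\le1$, the map $h_\nu R_{t/\nu}h_\nu^{-1}$ is within $5/\nu$ of $\rho_t$ almost everywhere.

Replace each of the $K$ factors by this approximation. If $\theta_\nu\to\theta$, every factor converges, and so the product converges to $\widetilde G_\theta$. Since $\Theta$ is compact and $\widetilde G_\theta$ is continuous in $\theta$, the convergence is uniform in $\theta$.

Identify $\mathcal S$ with $\T$ so that $a=[u]$. The new product has the form \eqref{eq:prog} with $\kappa=1/(\nu\Lambda)$, except that the $S_k$ are general $\theta$-independent automorphisms. The law of $([u],[Gu])$ is continuous in $G$. Fix $\nu$ so large that $K\kappa<\delta$ and this law changes by less than $\delta/6$ for all $\theta$. Then approximate the $K+1$ automorphisms by shuffles. By the same compactness argument, this can be done with a further change of less than $\delta/6$.
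\end{proof}

\subsection{The circuit}

Take $\eta<\min(1,L/4)$ with $3/\eta$ an integer, and tile $\Omega$ by $m$ cubes of side $\eta$. Let $c_i$ be the point of $\X$ nearest to the center of the $i$-th cube. Fix a program \eqref{eq:prog} for this $m$. Let $N_1$ be a common order of its shuffles, and let $N$ be a multiple of $N_1$. Each $S_k$ then permutes the intervals of length $1/N$.

Write $p(A)=\sum_{i\in A}p_i$, and similarly for $q$. Choose $A_k,B_k\subset\{1,\dots,m\}$ with
\[
\ell_k(\theta)=p(A_k)-q(B_k),\qquad 1\le k\le K.
\]
This is possible because $p$ and $q$ have sum $1$. For instance, $-p_i=p(\{i\}^c)-q(\{1,\dots,m\})$. Set $A_k=B_k=\emptyset$ for $k=0$ and $k=K+1$. The circuit has four kinds of pieces.

\textbf{Layers.} These are $\mathcal L^+=\Omega\times(0,\eta)$ and $\mathcal L^-=\Omega\times(L-\eta,L)$. The inner face of each layer has $m$ \emph{terminals}. They are the $D$-dimensional cubes of side $\eta/2$ concentric with the tiles.

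\textbf{Junctions.} These are small disjoint boxes $V_0,\dots,V_{K+1}$ between the layers. Each is a rectangle in the variables $(x_1,z)$ times a fixed cube $\Sigma$ in the other $D-1$ variables.

\textbf{Resistors.} These are translates of one smaller box of the same product form. Each is attached by an end face to the lower face of a junction (an input) or to its upper face (an output), away from the corners of the rectangle. Here ``lower'' refers to $z$. A resistor is either \emph{main} or a \emph{feeder}. In order of increasing $x_1$, they are as follows.
\begin{itemize}
\item The inputs of $V_0$ are source feeders $1,\dots,m$. Its outputs are $N$ main resistors.
\item For $1\le k\le K$, the inputs of $V_k$ are the source feeders $i\in A_k$, then $N$ main resistors, then the source feeders $i\notin A_k$. Its outputs are the target feeders $j\in B_k$, then $N$ main resistors, then the target feeders $j\notin B_k$.
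\item The inputs of $V_{K+1}$ are $N$ main resistors. Its outputs are target feeders $1,\dots,m$.
\end{itemize}

\textbf{Leads.} Source lead $i$ joins terminal $i$ of $\mathcal L^+$ to the free ends of all source feeders with index $i$. Target lead $j$ is defined likewise from $\mathcal L^-$. For $0\le k\le K$ and $0\le a<N$, a main lead joins main output $a$ of $V_k$ to main input $S_k(a)$ of $V_{k+1}$.

To build a lead, put a short box on each face to be joined, and connect these boxes by thin round tubes meeting them perpendicularly. The tubes can be chosen disjoint because $n\ge3$. We arrange that closures of different pieces meet only in the specified faces, and that only the layers touch $\partial\CC$.

For large $\lambda$, define the permittivity
\[
\eps_\lambda=\begin{cases}
\lambda^{-1}&\text{outside the circuit},\\
1&\text{on the layers (level 0)},\\
\lambda&\text{on the feeders of }V_0\text{ and }V_{K+1}\text{ (level 1)},\\
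\kappa\lambda&\text{on the other feeders (level 1)},\\
\lambda^2&\text{on the main resistors (level 2)},\\
\lambda^3&\text{on the junctions and leads (level 3)}.
\end{cases}
\]
Let $U_j$ be the interior of the union of the closed pieces of level at least $j$, and let $U_4=\emptyset$. Each $U_j$ is a finite union of Lipschitz domains with disjoint closures. The sets $U_0$ and $U_1$ are connected. All junctions lie in one component of $U_2$. We use $h=\eta/2$ in the construction of the field.

\subsection{The field at high contrast}

\begin{lemma}[Limit field]\label{lem:limit}
As $\lambda\to\infty$, the field of $\eps_\lambda$ converges in $L^1(\CC)$, uniformly in $(\PP,\QQ)\in\mathcal P^2$, to a field $\J_\infty$ that vanishes outside $U_0$. Put $I=1/(1+K\kappa)$. For each pair there is $\theta=(p,q)\in\Theta$ with the following properties.
\begin{enumerate}
\item[(a)] In each resistor, $\J_\infty$ is a constant nonnegative multiple of $\mathbf e_z$. The flux is $Ip_i$ in source feeder $i$ of $V_0$ and $Iq_j$ in target feeder $j$ of $V_{K+1}$. It is $I\kappa p_i$ or $I\kappa q_j$ in the other feeders, and $I/N$ in each main resistor.
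\item[(b)] In each junction, $\J_\infty=|\Sigma|^{-1}(-\partial_z\psi,0,\dots,0,\partial_{x_1}\psi)$. Here $\psi(x_1,z)\in H^1$ is harmonic in the rectangle and continuous on its closure. On the lower and upper sides, $\psi$ is the flux through that side accumulated from the left.
\item[(c)] $\int_{\mathcal L^\pm}|\J_\infty|\le C_D\,\eta^{1/n}$, where $C_D$ denotes a constant depending only on $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Convergence.} Let $w_\lambda$ solve \eqref{eq:w}. In $\CC$, the source $f$ has mean zero and vanishes outside $U_0$. Poincar\'e's inequality on $U_0$ gives $\int\eps_\lambda|\nabla w_\lambda|^2\le C\|f\|_2^2$. Hence $\eps_\lambda\nabla w_\lambda\to0$ in $L^2(\CC\setminus U_0)$.

Suppose that $\eps_\lambda\nabla w_\lambda$ converges in $L^2(\CC\setminus U_j)$ for some $0\le j\le3$. Let $W_\lambda$ be $\lambda^jw_\lambda$ minus its mean on each component of $U_j$. Let $v\mapsto\tilde v$ be a bounded extension operator from $H^1(U_j)$ to $H^1(\CC)$. Then
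\[
\int_{U_j}\lambda^{-j}\eps_\lambda\nabla W_\lambda\cdot\nabla v=\int_\CC f\tilde v-\int_{\CC\setminus U_j}\eps_\lambda\nabla w_\lambda\cdot\nabla\tilde v=:F_\lambda(v),
\]
and $F_\lambda$ converges in the dual norm to some $F$. The coefficient $\lambda^{-j}\eps_\lambda$ is a fixed positive function $\alpha$ on $U_j\setminus U_{j+1}$, and it tends to infinity on $U_{j+1}$.

So $W_\lambda$ is bounded in $H^1(U_j)$, and every weak limit $W$ has zero gradient on $U_{j+1}$. Moreover, $\int_{U_j\setminus U_{j+1}}\alpha\nabla W\cdot\nabla v=F(v)$ for all $v$ with zero gradient on $U_{j+1}$. This determines $W$. Also,
\[
\limsup_\lambda\int_{U_j\setminus U_{j+1}}\alpha|\nabla W_\lambda|^2\le\lim_\lambda F_\lambda(W_\lambda)=F(W)=\int_{U_j\setminus U_{j+1}}\alpha|\nabla W|^2 .
\]
Thus $\eps_\lambda\nabla w_\lambda=\alpha\nabla W_\lambda$ converges strongly on $U_j\setminus U_{j+1}$. By induction it converges in $L^2(\CC)$. The same estimates bound the linear maps $f\mapsto\eps_\lambda\nabla w_\lambda$ uniformly in $\lambda$. So the convergence is uniform on the compact set of sources.

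The limit $\J_\infty$ is therefore continuous in $(\PP,\QQ)$, and it suffices to prove (a)--(c) for smooth pairs. For these, \eqref{eq:weak} holds with the integral over $U_0$, for all $v\in H^1(U_0)$. On level $j$, the field is $-\alpha$ times the gradient of a potential that is constant on each component of $U_{j+1}$.

\emph{(a)} In a resistor, the potential is harmonic, constant on both end faces, and has no lateral flux. It is therefore affine in $z$.

Since $U_1$ is connected, the potential $\varphi$ in $\mathcal L^+$ has one value on all terminals. Take this value to be $0$. Then
\begin{equation}\label{eq:layer}
\int_{\mathcal L^+}\nabla\varphi\cdot\nabla v=\int v(x,0)\,d\PP\qquad\text{for }v\in H^1(\mathcal L^+)\text{ vanishing on the terminals.}
\end{equation}
Let $h_i$ minimize the Dirichlet energy in $\mathcal L^+$ among functions equal to $1$ on terminal $i$ and $0$ on the others. Then $h_i\ge0$, $\sum_ih_i=1$ and $\int\nabla\varphi\cdot\nabla h_i=0$. Extend $h_i$ by $1$ on source lead $i$, affinely down to $0$ along its feeders, and by $0$ on the rest of $U_0$. Testing \eqref{eq:weak} with this function shows that these feeders carry the total flux $p_i:=\int h_i(x,0)\,d\PP$. So $p$ is a probability vector. Define $q$ in the same way.

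All junctions lie in one component of $U_2$, so all feeders of one lead have the same potential drop. Their fluxes are thus in the ratio $1:\kappa:\dots:\kappa$, which gives the stated values. Each of $V_1,\dots,V_K$ receives $I\kappa$ from its source feeders and loses $I\kappa$ to its target feeders. The flux from $V_k$ to $V_{k+1}$ is therefore $I$. It passes through $N$ parallel branches, each made of two identical resistors in series, and so divides equally.

\emph{(b)} Give $\psi$ the stated values on the lower and upper sides, the value $0$ on the left side, and the total flux on the right side. These boundary values are Lipschitz, so their harmonic extension is continuous and in $H^1$. The resulting field is curl-free and divergence-free, and by (a) it has the same normal trace as $\J_\infty$. Both fields are gradients, so they coincide by uniqueness for the Neumann problem.

\emph{(c)} We use the truncation argument of \cite{benilan}. Testing \eqref{eq:layer} with $\varphi$ truncated at $\pm s$ gives $\int_{|\varphi|<s}|\nabla\varphi|^2\le s$. On each cube of side $\eta$ in the layer, functions vanishing on the terminal satisfy the scale-invariant inequality
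\[
\|v\|_{2n/(n-2)}^2\le C_D\|\nabla v\|_2^2 .
\]
Summing over the cubes gives the same inequality on the layer. Applied to the truncation, it yields $|\{|\varphi|\ge s\}|\le C_Ds^{-n/(n-2)}$. With $s=t^{(n-2)/(n-1)}$ we obtain
\[
|\{|\nabla\varphi|>t\}|\le C_Ds^{-n/(n-2)}+s/t^2\le C_D\,t^{-n/(n-1)} .
\]
The left side is also at most $|\mathcal L^+|=3^D\eta$. Integrating the smaller of the two bounds over $t$ proves (c). The other layer is treated identically.
\end{proof}

\subsection{The lines of the circuit}

For a probability vector $p$, call $[p_1+\dots+p_{i-1},\,p_1+\dots+p_i]$ its \emph{$i$-th interval}.

\begin{lemma}[The lines execute the program]\label{lem:exec}
Let $\gamma$ be a $(\PP,\QQ)$-ensemble of $\J_\infty$ with endpoints $(X,0)$ and $(Y,L)$. Almost surely it passes through exactly one source feeder and one target feeder. Let $i$ and $j$ be their indices.
\begin{enumerate}
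\item[(a)] We have $i\sim p$ and $j\sim q$. Both $\EE|X-c_i|$ and $\EE|Y-c_j|$ are at most $C_D\eta^{1/n}$.
\item[(b)] The curve enters $V_0$ with probability $I$. Given this event, $\psi/I$ has a constant value $u$ along the curve in $V_0$. This value is uniform on $[0,1]$ and lies in the $i$-th interval of $p$.
\item[(c)] Outside a set of values of $u$ of measure at most $K\kappa+2N_1(K+1)^2/N$, the curve reaches $V_{K+1}$. There $\psi/I$ has a constant value $u'$ in the $j$-th interval of $q$, and $\lfloor N_1u'\rfloor=\lfloor N_1G_\theta u\rfloor$.
\end{enumerate}
\end{lemma}

\begin{proof}
The curve has zero length where the field vanishes, so it stays in $\overline{U_0}$. In a resistor its tangent is $\mathbf e_z$, so it can only cross from the lower face to the upper face along a straight segment. It therefore leaves the union of $\mathcal L^+$ and the source leads through one feeder, visits consecutive junctions, and exits through one target feeder.

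By Lemma~\ref{lem:cross}, the law of its crossing point in a feeder is dominated by the flux there. The source feeders have total flux $1$, so equality holds in each of them. The same is true of the target feeders. Hence $i\sim p$ and $j\sim q$.

\emph{(a)} Let $\ell$ be the length of the curve in $\overline{\mathcal L^+}$. The curve passes between the layer and a lead only through the terminal of that lead. Terminals have diameter $\sqrt D\eta/2$ and are at least $\eta/2$ apart. So the curve changes terminal at most $2\ell/\eta$ times, and the last terminal is number $i$. The distance from $X$ to the center of tile $i$ is thus at most
\[
\ell+(1+2\ell/\eta)\sqrt D\,\eta/2 .
\]
Projecting the center onto the convex set $\X$ does not increase this distance. By Lemma~\ref{lem:limit}(c), $\EE\ell\le C_D\eta^{1/n}$. The argument for $Y$ is the same.

\emph{(b)} Fix a junction $V$. Dilating $\psi$ about the center of its rectangle gives smooth functions $\psi_k$ that converge to $\psi$ uniformly and in $H^1$. Then
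\[
\EE\int_{\gamma\cap\overline V}|\nabla\psi_k\cdot\mathbf t|\,ds\le\int_V|\nabla\psi_k\cdot\J_\infty|\longrightarrow\int_V|\nabla\psi\cdot\J_\infty|=0 .
\]
So almost surely $\psi$ is constant on every subarc contained in $\overline V$. The entry point into $V_0$ is distributed according to flux, and $\psi$ is accumulated flux. This proves (b).

\emph{(c)} In $V_k$, call $\psi/I-\kappa p(A_k)$ the input coordinate and $\psi/I-\kappa q(B_k)$ the output coordinate. At main input or output number $a$, the corresponding coordinate lies in $[a/N,(a+1)/N]$. For $k\le K$, the output coordinate at a target feeder lies outside $(0,1)$. For $1\le k\le K$, constancy of $\psi$ gives
\[
\text{output coordinate}=\text{input coordinate}+\kappa\ell_k(\theta).
\]

Put $v_0=u$ and $v_k=R_{\kappa\ell_k(\theta)}S_{k-1}v_{k-1}$, so that $G_\theta u=S_Kv_K$. Call $u$ \emph{regular} if none of these rotations wraps around, and each of $v_0,\dots,v_K$ is farther than $(K+1)/N$ from $N_1^{-1}\mathbb Z$. All the maps preserve measure. So the irregular values have measure at most $K\kappa+2N_1(K+1)^2/N$.

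Let $u$ be regular. We claim that for $0\le k\le K$ the curve leaves $V_k$ through a main resistor, with output coordinate within $k/N$ of $v_k$. This is clear for $k=0$. Suppose it holds for $k$, and let $a$ be the number of that resistor. Every point of $[a/N,(a+1)/N]$ is within $(k+1)/N$ of $v_k$. By regularity, $S_k$ acts on this interval and on $v_k$ by the same translation. The curve enters $V_{k+1}$ through main input $S_k(a)$, so its input coordinate is within $(k+1)/N$ of $S_kv_k$.

If $k<K$, its output coordinate is within $(k+1)/N$ of $v_{k+1}$. By regularity this coordinate lies in $(0,1)$, so the curve again leaves through a main resistor. If $k=K$, we get $|u'-G_\theta u|\le(K+1)/N$. The shuffle $S_K$ preserves distance to $N_1^{-1}\mathbb Z$, so $\lfloor N_1u'\rfloor=\lfloor N_1G_\theta u\rfloor$. Finally, at target feeder $j$ of $V_{K+1}$, the value of $\psi/I$ lies in the $j$-th interval of $q$.
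\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:rule}, a uniform limit of rules $\pi_\eps$ is continuous. Conversely, let $\Pi$ be continuous and let $\delta>0$. It suffices to reach the accuracy $C_D\delta$.
\begin{enumerate}
\item \emph{Choice of $\eta$.} For $\theta=(p,q)$ put
\[
\widehat\Pi(\theta)=\Pi\Big(\sum_ip_i\delta_{c_i},\ \sum_jq_j\delta_{c_j}\Big).
\]
Let $\omega=C_D\eta^{1/n}$ be the bound in Lemma~\ref{lem:exec}(a). The rule $\Pi$ is uniformly continuous. Choose $\eta$ so small that $\omega\le\delta$ and that moving each marginal by at most $\omega$ in $W_1$ moves $\Pi$ by at most $\delta$. This fixes $m$.

\item \emph{Choice of $M$.} Let $\xi_p$ be the step function equal to $c_i$ on the $i$-th interval of $p$. For a permutation $\sigma$ of $\{0,\dots,M-1\}$, let $S_\sigma$ be its shuffle. Let $\mu_\sigma(\theta)$ be the law of $(\xi_p(u),\xi_q(S_\sigma u))$ for uniform $u$. It is continuous in $\theta$, so
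\[
O_\sigma=\{\theta:\ W_1(\mu_\sigma(\theta),\widehat\Pi(\theta))<\delta\}
\]
is open. Choose $M>8\sqrt{2D}\,m^2/\delta$. We check that these sets cover $\Theta$.

Write $\widehat\Pi(\theta)=\sum\Gamma_{ij}\delta_{(c_i,c_j)}$, where $\Gamma\ge0$ has marginals $p$ and $q$. If some $c_i$ coincide, split the masses proportionally. Call the intervals $[a/M,(a+1)/M)$ \emph{cells}. The $i$-th interval of $p$ contains at least $Mp_i-2$ whole cells, and likewise for $q$. We can therefore match $(\lfloor M\Gamma_{ij}\rfloor-2)_+$ cells of the $i$-th interval of $p$ with cells of the $j$-th interval of $q$, for all $i,j$ at once. Extend this matching to a permutation $\sigma$. Then $\mu_\sigma(\theta)$ is within $3m^2/M$ of $\widehat\Pi(\theta)$ in total variation. Since $\X^2$ has diameter $\sqrt{2D}$, we get $\theta\in O_\sigma$.

\item \emph{Choice of the circuit.} Take the program of Lemma~\ref{lem:prog} for this cover. Choose $N_1$ divisible by $M$, and then $N$ with $2N_1(K+1)^2/N\le\delta$. Build the circuit. None of these choices involves $\PP$ or $\QQ$.

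\item \emph{The coupling of the limit field.} Fix a pair, its parameter $\theta$, and any $(\PP,\QQ)$-ensemble of $\J_\infty$. By Lemma~\ref{lem:exec}, with probability at least $1-3\delta$ the values $u,u'$ exist and $[u']=[G_\theta u]$.

Call a cell \emph{cut} by $p$ if its closure contains an endpoint of an interval of $p$. There are at most $2m$ such cells. On the other cells, $[u]$ determines $i$ and $\xi_p(u)=c_i$. The same holds for $q$. Both $([u],[G_\theta u])$ and $([u],\sigma[u])$ have uniform marginals. So each involves a cut cell with probability at most $4m/M$.

By Lemma~\ref{lem:prog}, the law of $(c_i,c_j)$ is therefore within total variation distance $3\delta+\delta+8m/M\le5\delta$ of a mixture of laws $\mu_\sigma(\theta)$ with $\theta\in O_\sigma$. By convexity of $W_1$, this mixture is within $\delta$ of $\widehat\Pi(\theta)$. Lemma~\ref{lem:exec}(a) and step 1 give
\[
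W_1\big(\mathrm{Law}(X,Y),\mathrm{Law}(c_i,c_j)\big)\le2\delta,\qquad W_1\big(\widehat\Pi(\theta),\Pi(\PP,\QQ)\big)\le\delta .
\]
Altogether,
\begin{equation}\label{eq:ideal}
W_1\big(\mathrm{Law}(X,Y),\Pi(\PP,\QQ)\big)\le(4+5\sqrt{2D})\,\delta .
\end{equation}

\item \emph{Smoothing.} Fix $\lambda$. Reflect $\eps_\lambda$ evenly across the faces of $\CC$ and mollify it at a small scale. The result $\eps'$ is a dielectric equal to $1$ within distance $\eta/2$ of the plates. As the scale tends to zero, $\eps'\to\eps_\lambda$ almost everywhere, with fixed positive bounds. The corresponding solutions of \eqref{eq:w} satisfy
\[
\int\eps'|\nabla(w'-w_\lambda)|^2=\int(\eps_\lambda-\eps')\nabla w_\lambda\cdot\nabla(w'-w_\lambda).
\]
So $\eps'\nabla w'\to\eps_\lambda\nabla w_\lambda$ in $L^2$, uniformly on the compact set of sources. With Lemma~\ref{lem:limit}, we obtain dielectrics $\eps^{(k)}$ whose fields converge to $\J_\infty$ in $L^1$, uniformly in $(\PP,\QQ)$.

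\item \emph{Conclusion.} Suppose that for every $k$ there is a pair with
\[
W_1\big(\pi_{\eps^{(k)}}(\PP_k,\QQ_k),\Pi(\PP_k,\QQ_k)\big)>(5+5\sqrt{2D})\,\delta .
\]
Along a subsequence, the pairs converge to some $(\PP,\QQ)$. Their fields then converge in $L^1$ to the field $\J_\infty$ of $(\PP,\QQ)$. By Lemma~\ref{lem:comp}, a further subsequence of their ensembles converges to a $(\PP,\QQ)$-ensemble of $\J_\infty$. Since $\Pi$ is continuous, its coupling violates \eqref{eq:ideal}. Hence some $\eps^{(k)}$ has accuracy $(5+5\sqrt{2D})\delta$ on all pairs.\qedhere
\end{enumerate}
\end{proof}

\section{The capacitor in vacuum}\label{app:vac}

\begin{proof}[Proof of Theorem~\ref{thm:vac}]
Scaling the permittivity does not change $\J$. So we use $\hat\eps=\eps$ in $\CC$ and $\hat\eps=\tau\le1$ outside. All constants below are independent of $\tau$ and of the pair.

\emph{1. The field.} By evenness about the plates, the potential is $(\varphi^s+w_\tau)/(1+\tau)$, where $w_\tau\in\dot H^1(\R^n)$ solves
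\[
\int_{\R^n}\hat\eps\,\nabla w_\tau\cdot\nabla v=\int_{\R^n}\hat\eps\,fv .
\]
Since $\int_\CC f=0$, the Poincar\'e and Sobolev inequalities bound the right side by $C\|\nabla v\|_{L^2(\CC)}+C\tau\|\nabla v\|_{L^2(\R^n)}$. Hence the energy is bounded, and $\|\nabla w_\tau\|_{L^2(\R^n)}\le C\tau^{-1/2}$.

Test the equation with compactly supported extensions of $v\in H^1(\CC)$, and subtract \eqref{eq:w}. This gives $\|\nabla(w_\tau-w)\|_{L^2(\CC)}\le C\sqrt\tau$. So the field $\J^\tau$ is within $C\sqrt\tau$ of the insulated field in $L^1(\CC)$.

The function $w_\tau(x,z)-w_\tau(x,-z)$ is harmonic in $\Omega\times(0,h)$ and vanishes at $z=0$. The function $w_\tau(x,z)+\tau w_\tau(x,-z)$ solves a Poisson equation there with a smooth even source and zero Neumann data at $z=0$. So $w_\tau$ is smooth up to the open plate from either side, and
\[
\partial_zw_\tau(x,0^+)=\tau\,\partial_zw_\tau(x,0^-).
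\]
The same holds at the other plate. Let $\X'=(-\frac12,\frac32)^D$. Odd reflection of the first function and interior estimates give $\partial_zw_\tau(x,0^+)+\partial_zw_\tau(x,0^-)=O(\tau^{-1/2})$ on $\X'$. Therefore
\begin{equation}\label{eq:trace}
J_z^\tau(x,0^+)=\frac{\PP(x)}{1+\tau}+O(\sqrt\tau)\qquad\text{uniformly on }\X' .
\end{equation}

\emph{2. The lines.} By compactness of $\mathcal P^2$ and continuity of $\pi_\eps$, it suffices to consider $\tau_k\to0$ and smooth pairs $(\PP_k,\QQ_k)$ converging to some $(\PP,\QQ)\in\mathcal P^2$. Let $\J$ be the insulated field of $(\PP,\QQ)$, and let $\gamma^*$ be its $(\PP,\QQ)$-ensemble.

By \eqref{eq:trace}, the density $\min\big(\PP_k,(J^{\tau_k}_z(\cdot,0^+))_+\big)$ has mass $\beta_k\to1$. Normalize it and launch lines from it. By Lemma~\ref{lem:launch}, this gives an ensemble $\gamma_k$ of $\J^{\tau_k}/\beta_k$. It can be coupled with the sampler so that they agree with probability at least $\beta_k$. By the same lemma and \eqref{eq:trace}, it ends in $\X'\times\{0\}$ with probability $O(\sqrt{\tau_k})$.

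Let $\gamma$ be a subsequential limit from Lemma~\ref{lem:comp}. It is an ensemble of $\J$ that starts with law $\PP\otimes\delta_0$ and ends on $\partial\CC\setminus(\X'\times\{0\})$. So it is nonconstant. Having zero length within the plate, it enters $z>0$ from its starting point. It thus reaches the level $t$ with probability tending to $1$ as $t\downarrow0$.

By Lemma~\ref{lem:cross} and \eqref{eq:one}, along suitable $t\downarrow0$, the first points of $\gamma$ and $\gamma^*$ on that level can be coupled to agree with probability $1-o(1)$. As in the proof of Proposition~\ref{prop:rule}, both curves follow integral curves without branching. The curve $\gamma^*$ meets $\partial\CC$ only at its endpoints, and $\gamma$ ends on $\partial\CC$. So on the event of agreement, $\gamma$ begins with the whole of $\gamma^*$.

In particular, $\gamma$ reaches $z=L$ almost surely. By Lemma~\ref{lem:cross} and \eqref{eq:one} at that plate, it does not continue. Hence $\gamma$ has the law of $\gamma^*$, up to parametrization. The endpoint laws of $\gamma_k$ therefore converge to that of $\gamma^*$. Since $\gamma^*$ ends in the open plate $z=L$, the failure probability tends to zero.
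\end{proof}

\section{Proof of the optimal transport corollary}\label{app:ot}

\begin{proof}[Proof of Corollary~\ref{cor:ot}]
(a) Fix $\delta>0$. Take a finite continuous partition of unity $(\chi_i)$ on $\X$ such that $c$ oscillates by at most $\delta$ on each $\operatorname{supp}\chi_i\times\operatorname{supp}\chi_j$. Choose $x_i\in\operatorname{supp}\chi_i$, and put $p_i=\int\chi_i\,d\PP$ and $q_j=\int\chi_j\,d\QQ$. Let $\Gamma$ minimize
\[
\sum_{ij}\big(c(x_i,x_j)\Gamma_{ij}+\delta\,\Gamma_{ij}^2\big)
\]
over nonnegative matrices with marginals $p,q$. The minimizer is unique, and the feasible polytope varies continuously. So $\Gamma$ is continuous in $(p,q)$. Define
\[
\Pi(\PP,\QQ)=\sum_{p_iq_j>0}\Gamma_{ij}\,\frac{\chi_i\PP}{p_i}\otimes\frac{\chi_j\QQ}{q_j}.
\]
This is a coupling rule, and it is continuous because $\Gamma_{ij}\le\min(p_i,q_j)$. Compare $\Gamma$ with the matrix $\int\chi_i(x)\chi_j(y)\,d\pi^*$, where $\pi^*$ is an optimal plan. This shows that the cost of $\Pi$ is at most $\mathrm{OT}_c+3\delta$. The map $\pi\mapsto\int c\,d\pi$ is uniformly continuous for $W_1$, so Theorem~\ref{thm:main} gives (a).

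(b) The function $\mathrm{OT}_c$ is continuous on $\mathcal P^2$. Let $(\PP_k,\QQ_k)\to(\PP,\QQ)$ within the compact family. Every limit point of $\pi_{\eps_k}(\PP_k,\QQ_k)$ is optimal for $(\PP,\QQ)$, and so is every limit point of the optimal plans of $(\PP_k,\QQ_k)$. Uniqueness gives the uniform convergence.

For the quadratic cost and an absolutely continuous source, the optimal plan is unique and induced by a map \cite{brenier}. Weak convergence of the couplings $(\mathrm{id},T_{\eps_k})_\#\PP$ to this plan implies convergence of the maps in $\PP$-measure. The maps are bounded, so they converge in $L^2(\PP)$.

(c) We work in the first two coordinates and set the others to zero. Let
\[
\PP=\tfrac12(\delta_{(0,0)}+\delta_{(1,1)}),\qquad\QQ_{s,t}=\tfrac12(\delta_{(1-s,0)}+\delta_{(0,1-t)}),\qquad s,t\in[0,1).
\]
For $s\ne t$ the optimal plan is unique. It sends $(1,1)$ to the target atom with the larger coordinate sum. As $(s,t)\to(0,0)$, these plans have different limits in the regions $s<t$ and $s>t$. So the continuous rule $\pi_\eps$ is strictly suboptimal on some pair. Its excess cost is continuous, and smooth pairs are dense. It is therefore strictly suboptimal on some smooth pair.
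\end{proof}

\end{document}
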